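# Training Constrained Monotonic Neural Networks: Global Convergence Below a Logarithmic Fan-In

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-constrained ReLU MLPs can approximate every continuous monotone function, but it has not been known whether gradient descent finds these approximations. We show that the answer is governed by the number $k$ of non-zero weights that a neuron receives at initialization. If the width $n$ grows and $k=o(\log n)$, SGD on all parameters reaches the risk of the best monotone predictor, for every data distribution. If $k\ge C\log n$, which includes the default dense initialization, small-step SGD stays at chance level forever on an open set of datasets labelled by a single coordinate. Batch normalization does not prevent this. We also study the width required. In fixed dimension, polynomial width suffices for every monotone classification dataset with a margin and, with a soft-maximum readout, for every Lipschitz monotone regression function. In dimension $d$, every non-degenerate data-independent initialization with zero readout needs $e^{\Omega(\sqrt d)}$ neurons to avoid starting at a spurious local minimum on some dataset of at most $2\sqrt d$ points.

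## 1. Introduction

A network with monotone activations and suitably constrained weights is monotone at every parameter value. This guarantee is the reason such networks are used in credit scoring, survival analysis and density estimation. They are also known to be hard to optimize.

Sartor, Sinigaglia and Susto (2025) removed one source of the difficulty, the need for bounded activations. They proved that three hidden layers with one-sided saturation are universal, and introduced the *activation switch*, in which the sign of a weight selects ReLU or its point reflection. Their evidence on training is empirical. They report that the default PyTorch initialization works, and ask whether batch normalization can solve the initialization problem for monotone networks.

For unconstrained networks, trainability is explained by overparameterization: a polynomially wide network fits arbitrary labels from a standard initialization (Du et al., 2019; Allen-Zhu et al., 2019). That theory cannot apply here, because a monotone network does not fit arbitrary labels. We develop a replacement. Our contributions are the following.

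1. We prove that SGD trains wide switch networks to the best monotone predictor, for every distribution, with three ReLU layers. The initialization is the default rule applied to a sparse random set of weights, with a small readout (Theorem 3.2).
2. We prove that the sparsity is necessary and that the critical fan-in has order $\log n$. Above it, training fails on linearly separable data, with or without batch normalization (Theorem 3.8).
3. We prove that no non-degenerate data-independent initialization with zero readout gives a guarantee at width polynomial in the dimension (Theorem 4.1).
4. We show that a soft-maximum readout learns every Lipschitz monotone regression function at polynomial cost in fixed dimension (Theorem 4.2).

## 2. Related work

### 2.1 Expressivity

Universal approximation was proved for min-max networks by Sill (1997), and for sign-constrained MLPs by Daniels and Velikova (2010). Mikulincer and Reichman (2022) reduced the depth to three hidden threshold layers, and we reuse their construction by unions of orthants. Runje and Shankaranarayana (2023) and Sartor et al. (2025) introduced unbounded activations. Igel (2024) smoothed min-max networks to ease their training. Bakaev et al. (2025) study the limits of monotone networks with ReLU alone. To our knowledge, no earlier result shows that gradient training of a monotone MLP reaches the best monotone predictor.

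### 2.2 Initialization and optimization

The closest work is that of Hoedt and Klambauer (2023). They show by moment calculations that non-negative weights correlate the neurons of a layer, and derive an initialization for input-convex networks. They do not prove a convergence theorem. A related collapse occurs in mean-field limits of deep networks (Nguyen and Pham, 2023). With centred weights, batch normalization prevents rank collapse in deep linear networks (Daneshmand et al., 2020). Zimmermann et al. (2026) construct spurious minima for shallow networks with positive output weights. Sparse initialization was used as a heuristic by Martens (2010).

Our convergence proof compares SGD with a fixed readout while the hidden layers move little, following Daniely (2017) and Cao and Gu (2019). Our failure proof uses an identity akin to the balancing laws of Du et al. (2018).

## 3. Training monotone MLPs

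Monotone means non-decreasing in every coordinate, and inputs lie in $[-1,1]^d$. Let $\sigma_+(z)=\max(z,0)$ and $\sigma_-(z)=\min(z,0)$. An edge of a post-activation switch layer computes

$$e(w,z)=\begin{cases}|w|\,\sigma_+(z),& w\ge0,\\ |w|\,\sigma_-(z),& w<0.\end{cases}$$

We consider networks of width $n$ defined, for $2\le l\le L$, by

$$z^{(1)}_j=\sum_{i=1}^d|W^{(1)}_{ji}|x_i+b^{(1)}_j,\qquad z^{(l)}_j=\sum_{p=1}^n e\big(W^{(l)}_{jp},z^{(l-1)}_p\big)+b^{(l)}_j,\qquad f=\sum_{j=1}^n|a_j|z^{(L)}_j+b. \tag{1}$$

The first and last maps are switch layers with the identity activation, so there are $L-1$ ReLU layers. We call $(a,b)$ the *readout* and collect the other parameters in $\theta$. The function $f$ is always monotone.

The map $e$ is positively homogeneous in each argument, and

$$|e(w,z)-e(w',z')|\le |w|\,|z-z'|+|w-w'|\,|z'|. \tag{2}$$

Backpropagation uses right derivatives at kinks. In particular, $|\partial_we|\le|z|$ and $|\partial_ze|\le|w|$.

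**Definition 3.1.** For $1\le k\le n$, the initialization $\mathcal I(k)$ draws the coordinates of $\theta$ independently, as follows.

- In layer 1, weights and biases are uniform on $[-d^{-1/2},d^{-1/2}]$.
- In later layers, biases are uniform on $[-k^{-1/2},k^{-1/2}]$. Each weight has this same law with probability $k/n$, and is zero otherwise.

Thus $\mathcal I(n)$ is the PyTorch default. Weights that start at zero are trained like all the others.

The loss $\ell(u,y)\ge0$ is convex and differentiable in $u$, with $\ell(0,y)\le1$ and $|\ell'(u,y)|\le1+|u|$. Examples are the logistic loss $\log(1+e^{-yu})$ with $y=\pm1$, and the squared loss $\frac12(u-y)^2$ with $|y|\le1$. For a distribution $P$, let $R(f)=\mathbb E_P\,\ell(f(x),y)$, and let $R^*$ be the infimum of $R$ over continuous monotone functions. Every network has risk at least $R^*$.

An SGD step updates all parameters with one step size, using a fresh sample from $P$. Constants $c,C>0$ depend only on $d$ and $L$ unless stated otherwise, and may change between occurrences.

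### 3.1 Global convergence theorem for sparse initializations

A dataset with labels $\pm1$ is *$\gamma$-separated*, for $0<\gamma\le1$, if each positive point exceeds each negative point by at least $\gamma$ in some coordinate. Every finite dataset labelled by a monotone classifier is $\gamma$-separated for some $\gamma$.

**Theorem 3.2.** *Let $L\ge4$ and $0<\varepsilon\le1$. Draw $\theta_0$ from $\mathcal I(k)$, and let $\|a_0\|_\infty\le1/n$ and $b_0=0$. Run SGD with step size $\eta\le n^{-3/2}$ for $T=\lceil n^{-2/3}/\eta\rceil$ steps. Put $\bar R=\frac1T\sum_{t<T}\mathbb E\,R(f_t)$, with the expectation over the samples. Each of the following holds with probability at least $1-1/n$ over $\theta_0$.*

*(a) If $k=o(\log n)$, then for every $P$ and all sufficiently large $n$,*
$$\bar R\le R^*+\varepsilon .$$

*(b) Let $P$ be uniform on a $\gamma$-separated dataset of $m$ points, with the logistic loss. If $k\le c\log n$ and $n\ge(2m/(\gamma\varepsilon))^C$, then $\bar R\le\varepsilon$.*

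Part (a) does not assume that the labels are monotone. It covers both empirical and population risk. For the squared loss, $R(f)-R^*\ge\frac12\|f-f_{\rm iso}\|^2_{L^2(P)}$, where $f_{\rm iso}$ is the projection of $\mathbb E[y\mid x]$ on the closed cone of monotone functions. So wide, sparsely initialized networks trained by SGD compute the isotonic regression.

We first show that a sparse random network contains many approximate copies of any small network.

**Definition 3.3.** A *template* of depth 1 is a function $(x_i-t)/2$ with $|t|\le1$. A template of depth $l\ge2$ is a function $w_0+\sum_{r=1}^q e(w_r,g_r)$, where $q\ge0$, the $g_r$ are templates of depth $l-1$, and $\sum_{r=0}^q|w_r|\le1$. Its *size* is the number of nodes in its expression tree.

Templates are bounded by 1 in absolute value. The constants $\pm1$ are templates of every depth $l\ge2$. A non-negative template $g$ is also a template of every greater depth, since $e(1,g)=g$.

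Put $\zeta^{(l)}=\sqrt d\,k^{(l-1)/2}z^{(l)}$. By homogeneity, these variables obey the recursion (1) with rescaled parameters. The rescaled non-zero weights and first-layer biases are uniform on $[-1,1]$. The rescaled biases of layer $l\ge2$ are uniform on $[-B_l,B_l]$, where $B_l=\sqrt d\,k^{(l-2)/2}$.

**Lemma 3.4.** *Let $g_1,\dots,g_M$ be templates of depth $L\ge2$ and size at most $s$, and let $0<\delta\le1$. Suppose $k\le(\log n)/(36s)$ and $n\ge(2Ms/\delta)^{Cs}$. With probability at least $1-1/(2n)$, there are disjoint sets $G_1,\dots,G_M$, each of at least $n^{5/6}$ neurons, such that $\|\zeta^{(L)}_j-g_r\|_\infty\le\delta$ for all $j\in G_r$.*

*Proof.* Put $N=Ms$ and $\delta_1=\delta/(2s)$. Give each node $v$ of the $M$ trees its own block of $\lfloor n/N\rfloor\ge n/(2N)$ neurons, in the layer equal to its depth. We define when a neuron in this block is a *copy* of $v$, in terms of its rescaled parameters.

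- At depth 1, its $d+1$ parameters are within $\delta_1/(d+1)$ of the coefficients of $v$.
- At greater depth, its non-zero weights consist of exactly one weight from a copy of each child of $v$. These weights and its bias are within $\delta_1$ of those of $v$.

Let $s(v)$ be the size of the subtree at $v$. By (2) and induction, a copy approximates $v$ uniformly within $(2s(v)-1)\delta_1\le\delta$.

Let $\pi=e^{-3k}\delta_1^{d+2}/(C_1N)$ for a large constant $C_1$. The hypotheses give $\pi^s\ge n^{-1/6}$. We claim that each node $v$ has at least $(2/\delta_1)\pi^{s(v)}n$ copies.

Condition on the earlier layers, and assume the claim holds there. The neurons in the block of $v$ are then copies independently. At depth 1, each is a copy with probability at least $(\delta_1/(2d+2))^{d+1}$. At greater depth, since $(1-k/n)^n\ge e^{-2k}$, the probability is at least

$$e^{-2k}\,\frac{\delta_1}{2B_L}\prod_{v'\text{ child of }v}\Big(\frac2{\delta_1}\pi^{s(v')}n\cdot\frac kn\cdot\frac{\delta_1}2\Big)\ \ge\ e^{-2k}\,\frac{\delta_1}{2B_L}\,\pi^{s(v)-1}.$$

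We have $B_L\le Ce^k$. So for large $C_1$, the expected number of copies is in both cases at least twice the claimed number. By Chernoff's bound, the claim fails at $v$ with probability at most $\exp(-n^{5/6}/4)$. A union bound over the nodes concludes the proof. ∎

Next we bound the effect of moving the hidden parameters. Unmarked norms are Euclidean.

**Lemma 3.5.** *Let $k\le\log n$ and $n\ge C$. With probability at least $1-1/(2n)$, each row and column of each $W^{(l)}$, $l\ge2$, initially has at most $8\log n$ non-zero entries. On this event, for every input and on the ball $\|\theta-\theta_0\|\le1$, the following are at most $C\sqrt n\log^Ln$: the norm of $z^{(L)}$, its Lipschitz constant in $\theta$, and the operator norm of its Jacobian in $\theta$.*

*Proof.* A binomial variable of mean $k$ is at least $t$ with probability at most $(ek/t)^t$. For $t=8\log n$ this is at most $n^{-8}$, which gives the first claim.

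By the Schur test, the matrix $|W^{(l)}|$ of absolute values has operator norm at most $8\log n+1$ on the ball. Hence $\|z^{(l)}\|\le C\sqrt n\log^{l-1}n$ by induction. By (2), parameter changes satisfy

$$\|\Delta z^{(l)}\|\le\big\||W^{(l)}|\big\|_{\rm op}\|\Delta z^{(l-1)}\|+\|\Delta W^{(l)}\|_F\|z^{(l-1)}\|+\|\Delta b^{(l)}\|.$$

The same inequality holds for the derivatives used by backpropagation. Iterating it from $\|\Delta z^{(1)}\|\le C\|\Delta\theta\|$ gives the other two bounds. ∎

Together, the lemmas show that SGD competes with any non-negative combination of templates.

**Proposition 3.6.** *Let $g=\sum_{r=1}^MA_rg_r$, where $A_r\ge0$ and the $g_r$ are templates of depth $L$ and size at most $s$. Put $A=\max(1,\sum_rA_r)$. If $k\le(\log n)/(36s)$ and $n\ge(2AMs/\varepsilon)^{Cs}$, then the algorithm of Theorem 3.2 satisfies $\bar R\le R(g)+\varepsilon$ with probability at least $1-1/n$.*

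*Proof.* Work on the events of Lemma 3.4, with $\delta=\varepsilon/(12A^2)$, and of Lemma 3.5. Write $Q$ for any quantity bounded by a fixed power of $2A\log n/\varepsilon$. The width hypothesis makes each $Q$ below, and each $Q\cdot12A/\varepsilon$, at most $n^{1/100}$.

**The comparator.** Let $\alpha^*_j=A_r\sqrt d\,k^{(L-1)/2}/|G_r|$ for $j\in G_r$, and $\alpha^*_j=0$ otherwise. Put $h_t(x)=\alpha^*\cdot z^{(L)}(x;\theta_t)$. Then

$$\|\alpha^*\|^2\le Qn^{-5/6},\qquad\|h_0-g\|_\infty\le\varepsilon/(12A).$$

**One step.** Let $\alpha_t=|a_t|$, taken coordinatewise, and let $D_t=\|\alpha_t-\alpha^*\|^2+b_t^2$. Then $D_0\le Qn^{-5/6}$. Write $z_t=z^{(L)}(x_t;\theta_t)$ and $\ell'_t=\ell'(f_t(x_t),y_t)$.

The update gives $\alpha_{t+1}=|\alpha_t-\eta\ell'_tz_t|$. Taking absolute values does not increase the distance to $\alpha^*\ge0$. Expanding the square and using convexity of the loss,

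$$D_{t+1}\le D_t-2\eta\big[\ell(f_t(x_t),y_t)-\ell(h_t(x_t),y_t)\big]+\eta^2(\ell'_t)^2(\|z_t\|^2+1). \tag{3}$$

**The whole trajectory.** We claim that, for every sample sequence and every $t\le T$,

$$D_t\le n^{-0.62},\qquad\|\theta_t-\theta_0\|\le n^{-1/4}.$$

Suppose this holds up to time $t$. At all those times, Lemma 3.5 gives

$$\|\alpha_t\|\le2n^{-0.31},\qquad|\ell'_t|\le Qn^{0.19},\qquad\|h_t-h_0\|_\infty\le Qn^{-1/6}\le\varepsilon/(12A).$$

So $\ell(h_t(x_t),y_t)\le Q$, and the last term of (3) is at most $\eta Qn^{-0.12}$. Since $\ell\ge0$ and $\eta T\le2n^{-2/3}$, summing (3) gives $D_{t+1}\le Qn^{-2/3}\le n^{-0.62}$.

The gradient in $\theta$ has norm at most $|\ell'_t|\,\|\alpha_t\|\,Q\sqrt n\le Qn^{0.38}$. Hence $\|\theta_{t+1}-\theta_0\|\le Qn^{0.38-2/3}\le n^{-1/4}$. This proves the claim.

**The risk.** We have $\|h_t-g\|_\infty\le\varepsilon/(6A)$ and $\|g\|_\infty\le A$. The bound on $\ell'$ then gives $R(h_t)\le R(g)+\varepsilon/2$. Both $f_t$ and $h_t$ are independent of $(x_t,y_t)$. Taking expectations in (3) and summing,

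$$\bar R\le R(g)+\frac\varepsilon2+\frac{D_0}{2\eta T}+Qn^{-0.12}\le R(g)+\varepsilon.\qquad∎$$

*Proof of Theorem 3.2.* For $u\in[-1,1]^d$ and $0<\gamma\le1$, define

$$q_u(x)=\frac{\gamma+\sum_i\sigma_-(x_i-u_i)}{2d+1},\qquad o_u=\frac{2d+1}{\gamma}\,\sigma_+(q_u).$$

The function $q_u$ is a template of depth 2. The function $o_u$ takes values in $[0,1]$. It equals 1 if $x\ge u$, and equals 0 if $x_i\le u_i-\gamma$ for some $i$.

**Part (b).** Take $g=\log(2/\varepsilon)\,\big(2\sum_uo_u-1\big)$, summing over the positive points $u$. By separation, $y\,g(x)\ge\log(2/\varepsilon)$ on the dataset, so $R(g)\le\varepsilon/2$. Apply Proposition 3.6 with accuracy $\varepsilon/2$. Here $M\le m+1$, $s=d+L-1$ and $A\le Cm\log(2/\varepsilon)/\gamma$.

**Part (a).** Let $G$ be continuous and monotone, with modulus of continuity $\omega$ for the sup norm. Take a grid of mesh $\gamma$ containing $(-1,\dots,-1)$, and let $v_1<\dots<v_M$ be the values of $G$ on it. Put

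$$g=v_1+\sum_{r=2}^M(v_r-v_{r-1})\min\Big(1,\sum_{u:\,G(u)\ge v_r}o_u\Big),$$

where $u$ runs over the grid.

Each $x$ has a grid point $u\le x$ within distance $\gamma$, so $g(x)\ge G(u)\ge G(x)-\omega(\gamma)$. Conversely, $o_u(x)>0$ implies $G(u)\le G(x)+\omega(\gamma)$. So $g(x)\le G(x)+\omega(\gamma)$. We can therefore choose $G$ and $\gamma$ with $R(g)\le R^*+\varepsilon/2$.

Each minimum equals $1+\sigma_-(\sum o_u-1)$, which is a positive multiple of a non-negative template of depth 4. Thus $g$ has the form required by Proposition 3.6, with $A$, $M$ and $s$ independent of $n$. Since $k=o(\log n)$, the proposition applies with accuracy $\varepsilon/2$ for all large $n$. ∎

### 3.2 Dense initializations and batch normalization

Fix $L\ge2$ and a dataset $(x_i,y_i)_{i\le m}$ containing both labels $\pm1$, and use the logistic loss. We regard each neuron as a vector in $\mathbb R^m$.

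We treat (1) both as it stands and with batch normalization. In the second case, each hidden pre-activation $u$ is replaced by

$$\mathcal N(u)=\frac{u-\operatorname{mean}(u)}{\sqrt{\operatorname{Var}(u)+\varepsilon_0}},$$

followed by a trainable scale and shift, which are part of $\theta$. The scale is taken in absolute value and starts at 1. The shift starts at 0. Statistics are computed over the dataset, and gradients pass through them. In this subsection, constants may also depend on the dataset and on $\varepsilon_0>0$.

**Definition 3.7.** Let $\bar z=\mathbb E\,z^{(1)}_1\in\mathbb R^m$ be the mean first-layer response at initialization. The dataset is *misaligned* if $y_i\bar z_i<0$ for all $i$.

Without normalization, $\bar z_i$ is a positive multiple of the sum of the coordinates of $x_i$. Misalignment can therefore occur when a relevant feature is negatively correlated with an irrelevant one.

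For an example, put half of the points at $v=(\frac14,-\frac12,0,\dots,0)$ and half at $-v$, and label them by the sign of the first coordinate. This is clearly misaligned without normalization. With normalization, let $\phi(t)=t/\sqrt{t^2+\varepsilon_0}$, which is odd and strictly increasing. The mean response at $v$ is

$$\mathbb E\,\phi\big(|w_1|/4-|w_2|/2\big)<\mathbb E\,\phi\big((|w_1|-|w_2|)/4\big)=0,$$

and at $-v$ it has the opposite sign. In both cases $\bar z$ is continuous in the data, so all nearby datasets are misaligned too.

Put $\mu_l=(\sqrt k/4)^{l-1}$ without normalization, and $\mu_l=1$ with it.

**Theorem 3.8.** *For every misaligned dataset there is $C$ such that, if $C\log n\le k\le n$, the following holds with probability tending to 1 under $\mathcal I(k)$ as $n\to\infty$. Take any readout with $\|a_0\|_\infty\le n^{-1/2}$, any sequence of mini-batches, and any step sizes with $\sum_t\eta_t^2\le1/(n\mu_L^2)$. Then, at every time $t$,*

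$$f_t(x_i)\le b_t\le f_t(x_j)\qquad\text{whenever }y_i=1,\ y_j=-1.$$

*On a balanced dataset, the loss therefore never falls below $\log2$. The same holds for the readout $\sum_je(a_j,z^{(L)}_j)+b$.*

The theorem includes the default readout. It also allows $\sum_t\eta_t=\infty$, so the failure is not caused by stopping early.

The first step is to show that all neurons compute nearly the same function, even after a perturbation. Let $\Omega$ be the set of $\theta$ whose coordinates are each within $\rho=k^{1/4}/n$ of their initial values.

**Lemma 3.9.** *There are $\kappa,C>0$ such that, for $k\ge C\log n$, with probability tending to 1:*

*(i) $\kappa\mu_L\le-y_iz^{(L)}_j(x_i)\le C\mu_L$ on $\Omega$, for all $i$ and $j$;*

*(ii) $\sum_j\sup_\Omega\|\partial z^{(L)}_j/\partial\theta_r\|_\infty\le C\mu_L$ for every coordinate $\theta_r$ of $\theta$.*

*Proof.* Write $u^{(l)}_j$ for a pre-activation before any normalization, and fix a small $\delta>0$. First-layer neurons are bounded by a constant. For a weight $W$ in a later layer,

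$$\mathbb E\,e(W,z)=\frac{\sqrt k}{4n}\big(\sigma_+(z)+\sigma_-(z)\big)=\frac{\sqrt k}{4n}\,z .$$

Apart from a bias of size at most $k^{-1/2}$, each quantity below is a sum of $n$ independent terms, bounded by $C/\sqrt k$ and of total variance at most $C$. By Bernstein's inequality, each bound fails with probability at most $Ce^{-c\delta^2k}$ for a given row or column.

- In each row of $W^{(l)}$, $l\ge2$, the positive weights and the negative weights each have total magnitude $(1\pm\delta)\sqrt k/4$.
- Each column of $|W^{(l)}|$, $l\ge2$, sums to at most $\sqrt k$.
- For each $j$, $\|4u^{(2)}_j/\sqrt k-\bar z\|_\infty\le\delta$.

For $k\ge C\delta^{-2}\log n$, they all hold with probability tending to 1.

Within $\Omega$, each row and column changes by at most $k^{1/4}$ in $\ell^1$, and each first-layer neuron changes by $O(\rho)$. So for large $n$, the first and third bounds hold on $\Omega$ with $2\delta$ in place of $\delta$. The entrywise supremum of $|W^{(l)}|$ over $\Omega$ has column sums at most $2\sqrt k$.

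**Part (i).** Let $z^*=\bar z$ without normalization, and $z^*=\bar z/\sqrt{\operatorname{Var}\bar z}$ with it. In the second case $\bar z$ is centred and non-zero. Hence, for large $k$, $\mathcal N$ maps both $\frac{\sqrt k}4(\bar z+O(\delta))$ and $\frac{\sqrt k}4(z^*+O(\delta))$ to $z^*+O(\delta)$.

In both cases, therefore, $z^{(2)}_j=\mu_2(z^*+O(\delta))$. If $z^{(l)}_p=\mu_l(z^*+O(\delta))$ for all $p$, the row bounds give

$$u^{(l+1)}_j=\mu_l\frac{\sqrt k}4\big(\sigma_+(z^*)+\sigma_-(z^*)+O(\delta)\big),$$

and so $z^{(l+1)}_j=\mu_{l+1}(z^*+O(\delta))$. Since $y_iz^*_i<0$ for all $i$, a small enough $\delta$ proves (i).

**Part (ii).** Let $V_l=\mu_l^{-1}\sum_j\sup_\Omega\|\partial z^{(l)}_j/\partial\theta_r\|_\infty$. The derivative of $\mathcal N$ at $u$ has norm at most $C/\sqrt{\operatorname{Var}(u)+\varepsilon_0}$. This is at most $C$ in layer 1, and at most $C/\sqrt k$ in later layers.

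In the layer containing $\theta_r$, only one neuron depends on it, and $V_l\le C$. Passing to the next layer multiplies the sum by at most the column bound $2\sqrt k$. This factor is cancelled, up to a constant, by $\mu_{l+1}/\mu_l$ or by the derivative of $\mathcal N$. Thus $V_{l+1}\le CV_l$, which proves (ii). ∎

By (i), every sample pushes every readout weight towards zero. It remains to show that this happens before the hidden layers can adapt.

*Proof of Theorem 3.8.* We show by induction that $\theta_t\in\Omega$. Suppose this holds for all $t\le t'$.

The mini-batch gradient is $-\sum_i\lambda_{t,i}y_i\nabla f_t(x_i)$, where $\lambda_{t,i}\ge0$ and $\lambda_t=\sum_i\lambda_{t,i}\le1$. Put $H_{t,j}=-\sum_i\lambda_{t,i}y_iz^{(L)}_j(x_i)$. By Lemma 3.9(i), $\kappa\mu_L\lambda_t\le H_{t,j}\le C\mu_L$. The update gives

$$a_{t+1,j}^2=a_{t,j}^2-2\eta_t|a_{t,j}|H_{t,j}+\eta_t^2H_{t,j}^2 .$$

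Summing over $t\le t'$, we obtain for every $j$

$$2\kappa\mu_L\sum_{t\le t'}\eta_t\lambda_t|a_{t,j}|\le a_{0,j}^2+C\mu_L^2\sum_t\eta_t^2\le\frac Cn .$$

By Lemma 3.9(ii), a coordinate $\theta_r$ has moved by time $t'+1$ by at most

$$\sum_j\Big(\sum_{t\le t'}\eta_t\lambda_t|a_{t,j}|\Big)\sup_\Omega\Big\|\frac{\partial z^{(L)}_j}{\partial\theta_r}\Big\|_\infty\le\frac Cn .$$

This is less than $\rho$ for large $n$, which completes the induction.

Lemma 3.9(i) now gives $y_i(f_t(x_i)-b_t)\le0$ for all $i$ and $t$. The loss is thus at least that of the constant $b_t$, which is at least $\log2$ on balanced data.

For the readout $e(a_j,z^{(L)}_j)$, neuron $j$ contributes only on the points where $z^{(L)}_j$ has the sign of $a_{t,j}$, with zero counted as positive. Restrict the sums defining $\lambda_t$ and $H_{t,j}$ to these points, separately for each $j$. The proof is otherwise unchanged. ∎

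**Corollary 3.10.** *Take a balanced, separated, misaligned dataset, such as the example above. Run the algorithm of Theorem 3.2 with $\eta=n^{-L}$. With probability tending to 1, the average loss $\bar R$ tends to 0 if $k\le c\log n$, and is at least $\log2$ if $k\ge C\log n$.*

*Proof.* This schedule has $\sum_t\eta_t^2\le n^{-L}\le1/(n\mu_L^2)$ for large $n$. So Theorems 3.2(b) and 3.8 both apply to it. ∎

## 4. Addressing the width requirement

Theorem 3.2 has two costs. The exponent in part (b) grows with the dimension. Also, for a Lipschitz target, the width obtained in part (a) is exponential in a power of $1/\varepsilon$. We show that a superpolynomial dependence on the dimension is unavoidable when training starts from a zero readout. The second cost can be removed, for monotone regression functions, by changing the readout.

### 4.1 A lower bound for data-independent initializations

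Allow arbitrary depth and layer widths in (1), with $N$ hidden neurons in total. Call a law for $\theta_0$ *non-degenerate* if, almost surely, no hidden pre-activation vanishes on $\{0,1\}^d$. Independent biases with densities suffice for this. The weights may be sparse, heavy-tailed or dependent.

**Theorem 4.1.** *Let $d$ exceed an absolute constant. For every architecture and every non-degenerate law, there is a 1-separated dataset of $2\lfloor\sqrt d\rfloor$ points in $\{0,1\}^d$ such that the following hold with probability at least $1-Ne^{-\sqrt d/9}$.*

*(i) For all $\theta$ in a neighbourhood of $\theta_0$ and all readouts, the logistic loss is at least $\log2$. In particular, $\theta_0$ with the zero readout is a local minimum.*

*(ii) Start SGD at this point and fix any $\tau>0$. The probability that the loss falls below $\log2$ within $\tau/\eta$ steps tends to 0 as $\eta\to0$.*

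The local minimum is spurious whenever $L\ge3$ and every layer has width at least $d$. Indeed, on $\{0,1\}^d$ the function used for Theorem 3.2(b) needs only the first-layer neurons $x_i-1$, and its loss can be made arbitrarily small.

*Proof.* Let $m=\lfloor\sqrt d\rfloor$ and $p=\sqrt{2\log d/d}$. Let $\nu_q$ be the product measure on $\{0,1\}^d$ with coordinate mean $q$. Draw $m$ positive points from $\nu_p$ and $m$ negative points from $\nu_{1-p}$, independently. The dataset fails to be 1-separated with probability at most $m^2(1-p^2)^d\le1/d$.

**One monotone function.** For every upward closed set $U$,

$$\nu_p(U)\le\nu_{1-p}(U)^m,\qquad\nu_{1-p}(U^c)\le\nu_p(U^c)^m. \tag{4}$$

This is the argument of Bollobás and Thomason (1987). The coordinatewise minimum of $m$ samples from $\nu_{1-p}$ has law $\nu_{(1-p)^m}$, and it lies in $U$ only if all the samples do. For large $d$ we have $(1-p)^m\ge p$, which gives the first inequality. The second follows by flipping all bits.

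Fix a monotone function $h$, and put $\Delta(h)=\sum_iy_ih(x_i)$. The sets $U=\{h>t\}$ form a finite chain. Each falls in one of three classes.

- If $\nu_{1-p}(U)\le3/4$, then $\nu_p(U)\le(3/4)^m$ by (4). We require that $U$ contain no positive point.
- If $\nu_p(U)\ge1/4$, then $\nu_{1-p}(U^c)\le(3/4)^m$. We require that $U$ contain every negative point.
- Otherwise, we require that $U$ contain more than half of the negative points and fewer than half of the positive points.

It suffices to check the smallest and largest set of each class. By a union bound and Hoeffding's inequality, all the requirements hold except with probability $2m(3/4)^m+2e^{-m/8}\le3e^{-m/8}$.

When they hold, $\Delta(\mathbf 1_U)\le0$ for every level set, with equality only if $U$ contains all or none of the data. Integrating over $t$ gives

$$\Delta(h)<0\quad\text{or}\quad h\text{ is constant on the dataset}. \tag{5}$$

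**Choice of the dataset.** Apply this to the $d$ coordinates and to the $2N$ functions $\sigma_\pm(z)$, where $z$ is a hidden neuron at $\theta_0$. Condition on separation and average over datasets. This yields a separated dataset for which (5) holds for all these functions, except with probability $6(2N+d)e^{-m/8}\le Ne^{-\sqrt d/9}$ over $\theta_0$.

**Part (i).** We show by induction over layers that, near $\theta_0$, every neuron $z$ satisfies $\Delta(z)\le0$ and $\Delta(\sigma_\pm(z))\le0$.

The neuron $z$ is a constant plus a non-negative combination of functions already treated. Since $\Delta$ vanishes on constants, $\Delta(z)\le0$.

If $\Delta(\sigma_+(z))<0$ at $\theta_0$, this persists by continuity. Otherwise, $\sigma_+(z)$ is constant on the data by (5). Non-degeneracy then forces $z$ to have the same strict sign at all data points. So near $\theta_0$, the function $\sigma_+(z)$ equals either 0 or $z$ on the data, and again $\Delta(\sigma_+(z))\le0$. The same argument applies to $\sigma_-$.

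Hence $\Delta(f)\le0$ for every readout. By Jensen's inequality, the loss is at least $\log(1+e^{-\Delta(f)/(2m)})\ge\log2$.

**Part (ii).** Stop SGD when $\theta$ leaves a ball on which (i) holds. Use (3) with $\alpha^*=0$. Since $R(f_t)\ge\log2=R(0)$ before stopping, $\mathbb E\,D_t\le C'\eta\tau$, where $C'$ does not depend on $\eta$. The gradient in $\theta$ has norm $O(\|a_t\|)$. So the expected length of the stopped path of $\theta$ is $O(\tau\sqrt{\eta\tau})$, and Markov's inequality concludes the proof. ∎

### 4.2 Polynomial width with a soft-maximum readout

The proof of Theorem 3.2(a) uses a large template for each level set of the target. If the readout takes a maximum instead of a sum, templates of size $d+1$ are enough.

Take $L=2$, $K\ge1$ and $0<\varepsilon\le1$. Put $\psi_j=2dK\zeta^{(2)}_j$ and $\beta=(\log n)/\varepsilon$, and define

$$f_a(x)=\frac1\beta\log\sum_{j=1}^ne^{\beta(a_j+\psi_j(x))}.$$

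This is the soft maximum used by Igel (2024), and it is monotone for all $a\in\mathbb R^n$. In this subsection only $a$ is trained. The squared loss is not convex in $a$. Put $Z=\max_j\|\psi_j\|_\infty$ and $F=2Z+5$.

**Theorem 4.2.** *Suppose $|y|\le1$ and $\mathbb E[y\mid x]=g(x)$, where $g:[-1,1]^d\to[-1,1]$ is monotone and $K$-Lipschitz for the $\ell^1$ norm. Let $k\le c\log n$ and $n\ge(2K/\varepsilon)^C$. Run SGD on the squared loss from $a_j=Z+1$, with $\eta=\varepsilon/(2\beta F^2)$. With probability at least $1-1/n$ under $\mathcal I(k)$, we have $Z\le CK\log n$ and*

$$\frac1T\sum_{t<T}\mathbb E\,|f_{a_t}(x)-g(x)|\le13\varepsilon\qquad\text{for all }T\ge\frac{2nF}{\eta\varepsilon}.$$

*Proof.* The bound on $Z$ follows from the row bound of Lemma 3.5.

**The comparator.** Choose a grid of at most $(CK/\varepsilon)^d$ points such that each $x$ has a grid point $u\le x$ with $\|x-u\|_1\le\varepsilon/(2K)$. The function $\frac1{2d}\sum_i\sigma_-(x_i-u_i)$ is a template. By Lemma 3.4, for each grid point $u$ some $\psi_j$ is within $\varepsilon/4$ of $K\sum_i\sigma_-(x_i-u_i)$.

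Put $a^\circ_j=\min_x(g-\psi_j)$ for all $j$. Monotonicity and the Lipschitz bound give $g(x)\ge g(u)+K\sum_i\sigma_-(x_i-u_i)$. So $a^\circ_j\ge g(u)-\varepsilon/4$ for the neuron $j$ associated with $u$. It follows that

$$g-\varepsilon\le\max_j(a^\circ_j+\psi_j)\le g .$$

The soft maximum exceeds the maximum by at most $\varepsilon$. With $a^*_j=a^\circ_j-2\varepsilon$, we obtain

$$g-3\varepsilon\le f_{a^*}\le g-\varepsilon. \tag{6}$$

**Bounded residuals.** A step is $a_j\leftarrow a_j-\eta rp_j$, where $r=f_a(x)-y$ and the numbers $p_j=e^{\beta(a_j+\psi_j(x)-f_a(x))}$ sum to 1. If $\max_ja_j\ge Z+1$, then $r\ge0$. If $\max_ja_j\le-Z-2$, then $r\le0$. Since $\eta F\le1$, induction gives $|\max_ja_j|\le Z+3$ and $|r|\le F$ at all times.

**The potential.** Let $\Phi(a)=\sum_j\varphi(a_j-a^*_j)$, where $\varphi(t)=t+(e^{-\beta t}-1)/\beta\ge0$. This is a multiple of the Bregman divergence of the Burg entropy, which is associated with exponential reparametrizations (Amid and Warmuth, 2020). Initially $a_j\ge a^*_j$, so $\Phi\le nF$.

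The useful identity is

$$\sum_jp_je^{-\beta(a_j-a^*_j)}=e^{\beta(f_{a^*}(x)-f_a(x))}=:E .$$

Since $\eta\beta F\le1$, Taylor's formula bounds the change of $\Phi$ in one step by

$$-\eta r(1-E)+2\beta\eta^2F^2E .$$

Put $\xi=f_a(x)-g(x)$. After averaging over $y$, this bound becomes $-\eta H$, where $H=\xi-(\xi+\varepsilon)E$. We bound $H$ using (6) and $e^{\beta\varepsilon}=n\ge2$.

- If $\xi\ge0$, then $E\le\frac12$ and $H\ge(\xi-\varepsilon)/2$.
- If $-\varepsilon<\xi<0$, then $E\le1$ and $H\ge-\varepsilon$.
- If $-4\varepsilon<\xi\le-\varepsilon$, then $H\ge\xi\ge-4\varepsilon$.
- If $\xi\le-4\varepsilon$, then $E\ge2$ and $H\ge|\xi|/2$.

In every case $H\ge|\xi|/2-6\varepsilon$. Summing over the steps and using $\Phi\ge0$, the average of $\mathbb E|\xi|$ is at most $12\varepsilon+2nF/(\eta T)\le13\varepsilon$. ∎

## 5. Conclusions and future works

Universal approximation does not by itself make a monotone MLP trainable. Non-negative weights average their inputs, so under a dense initialization all deep neurons compute nearly the same function, and batch normalization does not separate them. With fan-in $o(\log n)$, the neurons are diverse enough for SGD to reach the best monotone predictor on every distribution.

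Several questions remain open. We locate the critical fan-in only up to constants. Theorem 3.2 needs a small initial readout, and we do not know whether polynomial width suffices for general regression with the linear readout. Theorem 3.8 concerns wide networks trained by SGD, so it does not conflict with the experiments of Sartor et al. (2025), whose benchmark networks are narrow and trained by Adam. Whether adaptive methods or large steps avoid the trap is the natural next question.
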